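# Fast Approximation and Quadratic Hardness for Isotonic Regression in $\ell_p$, $p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $p\ge1$, $\ell_p$ Isotonic Regression on a directed acyclic graph can be solved to high accuracy in almost-linear time. This paper studies the exponents $p<1$, where the loss is non-convex and the known algorithms take quadratic time on sparse graphs. We give a deterministic, near-linear time $(1+\epsilon)$-approximation for all $p\in[0,1]$, and more generally for all unimodal losses. We also prove that for every fixed rational $p\in(0,1)$, high accuracy requires essentially quadratic time, unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. This holds even for unweighted point sets in four dimensions.

## 1 Introduction

Let $G(V,E)$ be a directed acyclic graph (DAG), and write $u\preceq v$ if $v$ is reachable from $u$ by a possibly empty path. A vector $x\in\mathbb R^V$ is *isotonic* if $x_u\le x_v$ whenever $u\preceq v$. For observations $y\in\mathbb R^V$, weights $w_v>0$ and an exponent $p\ge0$, the $\ell_p$ Isotonic Regression problem is

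$$\mathrm{OPT}=\min_{x\text{ isotonic}}\mathrm{cost}_p(x),\qquad \mathrm{cost}_p(x)=\sum_{v}w_v\,|x_v-y_v|^p. \tag{1}$$

We take $0^0=0$, so $\mathrm{cost}_0$ is the weight of the observations that $x$ changes.

Kyng, Rao and Sachdeva [1] solved (1) to additive error $\delta$ for all $p\in[1,\infty)$ in time roughly $m^{1.5}\log(1/\delta)$, where $m=|E|$. (Our $w_v$ is their $w_v^p$.) Chen et al. [2] later reduced $m^{1.5}$ to $m^{1+o(1)}$.

Both results stop at $p=1$, but the problem remains useful below that value. Non-convex losses tolerate far more corrupted data than the absolute loss does [3], and the case $p=0$ is the distance to monotonicity [4, 5]. The problem also remains in P, since it reduces to a minimum cut in a larger graph. We ask whether the fast algorithms extend to $p<1$. The answer depends on the accuracy required.

### 1.1 Our Results

Let $n=|V|\ge2$. We take $G$ to be connected, so $m\ge n-1$. Our upper bounds count arithmetic operations and evaluations of the loss.

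**Approximation.** The following is a special case of Theorem 2.1.

**Theorem 1.1.** *There is a deterministic algorithm that, given $G,y,w$, any $p\in[0,1]$ and any $\epsilon\in(0,1]$, runs in time $O(m\epsilon^{-3}\log^4(n/\epsilon))$ and computes an isotonic $x$ with $\mathrm{cost}_p(x)\le(1+\epsilon)\mathrm{OPT}$.*

The bound does not depend on $p$, the weights or the range of $y$. The previous bounds known to us are quadratic on sparse DAGs. For fixed $p>0$ and polynomially bounded integer observations, we also obtain time $(m\epsilon^{-1/p})^{1+o(1)}$ (Theorem 2.6).

**High accuracy.** Unlike the algorithms for $p\ge1$, ours depend polynomially on the accuracy. The next theorem explains why. It follows from Theorem 3.1.

**Theorem 1.2.** *Fix a rational $p\in(0,1)$ and $\eta\in(0,1)$. Suppose that (1) can be solved to additive error $\delta$ in time $n^{2-\eta}b^{O(1)}$, where $\delta$ and the input numbers have $b$ bits. Then satisfiability of Boolean circuits with $N$ inputs and $S\ge N$ gates can be decided in time $2^{(1-\eta/2)N}S^{O(1)}$. This holds even if the algorithm only handles unit weights on DAGs with $O(n)$ edges, or unit weights on point sets in $\mathbb R^4$ with the coordinate-wise order.*

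No such satisfiability algorithm is known, and a deterministic one would imply $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ [6]. If none exists, the exponent of high-accuracy Isotonic Regression on sparse DAGs is exactly $2$ for every rational $p\in(0,1)$, and it drops to $1$ at $p=1$.

### 1.2 Detailed Comparison to Previous Results

**$0<p<1$.** Isotonic Regression with arbitrary losses and $k$ permitted values reduces to a minimum cut with $O(km)$ edges [7, 8]. Bach [3] applied this to robust regression. For $p<1$ the observed values suffice (Lemma 2.2), so almost-linear time maximum flow [2] solves (1) in time $(nm)^{1+o(1)}b^{O(1)}$. Theorem 1.2 matches this bound for $m=O(n)$. We know of no earlier superlinear lower bound for (1).

**$p=0$.** The standard method builds the graph of violating pairs from the transitive closure and then solves a flow problem (see Stout [5]). That graph can have $\Omega(n^2)$ edges when $G$ is sparse. Our algorithm never builds it.

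**Table 1:** Comparison to previous best results on arbitrary DAGs

| Loss | Previous best | This paper, factor $1+\epsilon$ | This paper, high accuracy |
|---|---|---|---|
| $\ell_0$ | $\min(nm,n^\omega)$ [5, 2] | $m\epsilon^{-3}$ | not settled |
| $\ell_p$, $0<p<1$ | $nm$ [7, 8, 2] | $m\epsilon^{-3}$ | $n^2$ needed |
| unimodal, $k$ values | $km$ [7, 8, 2] | $m\epsilon^{-3}$ | see Theorem 1.3 |

Subpolynomial factors are omitted. The lower bounds are conditional and hold for $m=O(n)$.

**The hardness assumption.** Many quadratic lower bounds rest on the Strong Exponential Time Hypothesis, which recent preprints report to be false (see [9]). That hypothesis concerns CNF formulas of bounded width, and we do not use it. Abboud et al. [10] based quadratic lower bounds on satisfiability of branching programs and circuits of small depth. Our reduction starts from circuits of any depth.

### 1.3 Overview of the Techniques and Contribution

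**Approximation.** We round each loss to a sum of penalties for violating requests of the form $x_v\ge a$ or $x_v\le b$. The problem becomes weighted vertex cover in a bipartite graph of conflicting requests. This extends a characterization of Fischer et al. [4] for $p=0$.

The conflict graph is too large to write down. Even testing adjacency in it requires a reachability query. We show that a *maximal* fractional matching can still be found in near-linear time, by recursively halving the range of values. Range halving appears in algorithms for convex losses [11] and in monotonicity testing [12].

A maximal matching only gives a factor of $2$. We reach $1+\epsilon$ with the auction of Assadi, Liu and Tarjan [13], adapted to real weights and analyzed so that it yields a cover.

**High accuracy.** For $0<p<1$, the loss can imitate two other losses. A very distant observation acts as a linear loss, and three suitably placed observations act as an exact step function. With steps, we make a few vertices select one of $2^{N/2}$ levels, which encodes half of an assignment. With linear losses, we evaluate the circuit on all choices of the other half. Linear losses behave identically at every level, so one evaluation network serves all levels. The network uses geometrically growing weights, as in the P-completeness proof for maximum flow [14].

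### 1.4 Further Applications

Theorem 2.1 applies to the usual robust losses, such as Tukey's biweight, $\log(1+t^2)$ and $\min(t^2,1)$. Its running time is polylogarithmic in the size of the grid of permitted values.

The lower bound extends to these losses too. Call a loss $\rho$ *regular* if it has the following properties.

- It is even, locally Hölder continuous, and nondecreasing on $[0,\infty)$.
- It satisfies $\rho(0)=0$, and $\rho(t)\ge t^{\kappa}$ for some $\kappa$ and all small $t>0$.
- It is $C^2$ on $(0,\infty)$, except at finitely many rational points where $\rho'$ has one-sided limits.
- On bounded intervals, it can be evaluated to $b$ bits in time $b^{O(1)}$.

**Theorem 1.3.** *For every regular loss $\rho$ that is not convex, the implication in Theorem 1.2 holds for minimizing $\sum_vw_v\rho(x_v-y_v)$ over isotonic $x$, on weighted DAGs with $O(n)$ edges.*

We leave open the complexity of exact $\ell_0$ regression, of high accuracy in dimensions below four, and the best dependence on $\epsilon$.

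**Organization.** Section 2 presents the algorithms, and Section 3 presents the lower bound. The lemmas, and Theorems 1.3 and 2.6, are proved in the appendices.

## 2 Algorithms for $\ell_p$, $p\le1$, and Unimodal Losses

Let $[k]=\{1,\dots,k\}$ be a set of labels. A loss $f_v:[k]\to\mathbb R_{\ge0}$ is *unimodal* if it vanishes at a given label $y_v$, is nonincreasing up to $y_v$, and is nondecreasing after $y_v$. For such losses, $\mathrm{OPT}$ denotes the minimum of $\sum_vf_v(x_v)$ over isotonic $x\in[k]^V$.

**Theorem 2.1.** *Given a DAG, unimodal losses and $\epsilon\in(0,1]$, the deterministic algorithm UnimodalFit runs in time $O(m\epsilon^{-3}\log^4(nk/\epsilon))$ and outputs an isotonic $x\in[k]^V$ with $\sum_vf_v(x_v)\le(1+\epsilon)\mathrm{OPT}$.*

A standard rounding argument connects this to (1).

**Lemma 2.2.** *Let $\Lambda\subset\mathbb R$ be finite, and suppose every loss is concave on each closed interval between consecutive elements of $\Lambda$. For every isotonic $x$ with values in $[\min\Lambda,\max\Lambda]$, there is an isotonic $x'\in\Lambda^V$ of no greater cost.*

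We need two notions to describe the algorithm. The first is a *request*. A lower request $i$ asks that $x_{u_i}\ge a_i$, and an upper request $j$ asks that $x_{v_j}\le b_j$. Each request has a weight, written $c_i$ or $c_j$. Requests $i$ and $j$ *conflict* if $u_i\preceq v_j$ and $a_i>b_j$. A *cover* is a set of requests that meets every conflicting pair, and $C^*$ denotes the least weight of a cover.

**Lemma 2.3.** *In time $O(m\epsilon^{-1}\log^2(nk/\epsilon))$, we can either find a solution of cost zero or construct $O(n\epsilon^{-1}\log(n/\epsilon))$ requests with the following properties. Their total weight is at most $(8n^3/\epsilon)C^*$. Any cover of weight at most $(1+\epsilon)C^*$ can be converted, within the same time, into an isotonic $x$ of cost at most $(1+4\epsilon)\mathrm{OPT}$.*

The second notion is a *packing*. Given a capacity for each request, a packing assigns amounts $\phi_{ij}\ge0$ to conflicting pairs. The *load* of a request is the sum of its amounts, and must not exceed its capacity. The request is *saturated* if the two are equal. A packing is *maximal* if every conflicting pair contains a saturated request.

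**Lemma 2.4.** *Given any $r$ requests with nonnegative capacities, MaximalPacking computes a maximal packing with at most $r$ nonzero amounts in time $O((m+r)\log^2(nk))$.*

Auction maintains prices on the upper requests and calls MaximalPacking once per price in each round.

**Lemma 2.5.** *Given $r$ requests and a number $\Omega\ge2$ such that their total weight is at most $\Omega C^*$, Auction finds a cover of weight at most $(1+\epsilon)C^*$. It uses $O(\epsilon^{-2}+\epsilon^{-1}\log\Omega)$ rounds, each taking amortized time $O((m/\epsilon+r)\log^2(nk/\epsilon))$.*

> **Algorithm 1: UnimodalFit**
> 1. Replace $\epsilon$ by $\epsilon/4$.
> 2. Construct the requests of Lemma 2.3. If a solution of cost zero is found, return it.
> 3. Compute a cover with Auction.
> 4. Return $x_v=\max\big(\{1\}\cup\{a_i: i\text{ is a lower request outside the cover},\ u_i\preceq v\}\big)$.

**Proof of Theorems 2.1 and 1.1.** Apply Lemmas 2.3 and 2.5 with $\Omega=8n^3/\epsilon$. There are $O(\epsilon^{-2}\log(n/\epsilon))$ rounds, each taking time $O(m\epsilon^{-1}\log^3(nk/\epsilon))$. This proves Theorem 2.1.

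For (1) with $p\in[0,1]$, let $\Lambda$ be the set of observed values. Clamping $x$ to $[\min\Lambda,\max\Lambda]$ does not increase its cost, so by Lemma 2.2 some optimum lies in $\Lambda^V$. Sort $\Lambda$ and apply Theorem 2.1 with $k=|\Lambda|\le n$. $\square$

A rough solution also tells us which values are worth considering at each vertex. This improves the dependence on $\epsilon$ when $p>1/3$.

**Theorem 2.6.** *For fixed $p\in(0,1)$ and integer observations in $[0,n^{O(1)}]$, a $(1+\epsilon)$-approximation to (1) can be computed with high probability in time $(m\epsilon^{-1/p})^{1+o(1)}$.*

## 3 Hardness for $\ell_p$, $0<p<1$

Fix a rational $p\in(0,1)$. Implicit constants may depend on $p$. Let $C$ be a circuit with $N$ inputs, $S\ge N$ gates of fan-in two, and depth $\Delta$. We may assume that $N$ is even. Put
$$K=2^{N/2},\qquad b=N+\Delta+\lceil\log S\rceil.$$

**Theorem 3.1.** *In time $KS\,b^{O(1)}$, we can construct a set of $n=\Theta(KS)$ points in $\mathbb Z^4$, a DAG with $O(n)$ edges that generates their coordinate-wise order, observations $y\in[0,1]^n$, and rationals $T$ and $\delta>0$. All numbers have $O(b)$ bits. With unit weights, $\mathrm{OPT}\le T$ if $C$ is satisfiable, and $\mathrm{OPT}\ge T+3\delta$ otherwise.*

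A solution with additive error $\delta$ distinguishes the two cases. Since $b=O(S)$, Theorem 1.2 follows. For circuits of depth $O(N)$ we have $b=O(\log n)$, so inverse polynomial accuracy already decides their satisfiability.

We first encode $C$ with a linear objective, allowing a few vertices to be restricted to lists of values.

**Lemma 3.2.** *In time $KS\,b^{O(1)}$, we can construct a DAG $H$ with $\Theta(KS)$ vertices and edges, lists $A_u\subset\{0,\dots,2K-1\}$ of size $K$ for $N+2$ of its vertices, and an affine function $\Gamma$ with $O(b)$-bit integer coefficients, such that:*

1. *If $C$ is satisfiable, some isotonic $x$ with values in $\{0,\dots,2K-1\}$ obeys the lists and has $\Gamma(x)=0$.*
2. *Otherwise, every integer isotonic $x$ that obeys the lists has $\Gamma(x)\ge1$.*

Next we define a partial order $\mathcal P$ by its generating relations. Let $R=2K$.

- Each vertex $u$ of $H$ is an element of $\mathcal P$.
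- Each edge $e=(u,v)$ of $H$ is replaced by three elements $e_1,e_2,e_3$, with $u\succ e_1\prec e_2\succ e_3\prec v$.
- Each listed vertex $u$ and each $a\in A_u$ get an *up-step*. This consists of elements $\alpha\prec\beta\prec\gamma$ with $u\prec\beta$, whose observations are $a+R$, $a$ and $a+R-1$ respectively.
- They also get a *down-step*. This consists of elements $\alpha\succ\beta\succ\gamma$ with $u\succ\beta$, whose observations are $a-R$, $a$ and $a-R+1$ respectively.

The elements in the first two items form the *core*.

**Lemma 3.3.** *$\mathcal P$ is the coordinate-wise order of an explicit set of points in $\mathbb Z^4$ with $O(b)$-bit coordinates.*

The steps enforce the lists. Let $c=1+(R-1)^p-R^p$. By concavity, $0<2-2^p\le c\le1$.

**Lemma 3.4.** *In any integer isotonic $x$, the two steps for $(u,a)$ together cost at least $2R^p+c\,[x_u\ne a]$. If $0\le x_u\le2K-1$, this cost can be attained with values in $[-4K,4K]$.*

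Distant observations supply the linear objective.

**Lemma 3.5.** *Let $Q\ge2$ be an integer, and let $(\sigma_v)$ be at most $Q$ integers of absolute value at most $Q$. We can compute integers $y_v$ with $|y_v|\le Q^{O(1)}$, each in time $\log^{O(1)}Q$, such that for an explicit $\tau$ with $Q^{-O(1)}\le\tau\le(2-2^p)/Q$,*
$$\Big|\sum_v\big(|x_v-y_v|^p-|y_v|^p-\tau\sigma_vx_v\big)\Big|\le\frac{\tau}{10}\qquad\text{whenever }\|x\|_\infty\le Q.$$

**Proof of Theorem 3.1.** Let $L=4K$ and $n_0=|\mathcal P|$. Let $M'=2^{O(b)}$ be an integer exceeding $|\Gamma(x)|$ whenever $\|x\|_\infty\le L$. On the core, define
$$\hat\Gamma(x)=\Gamma(x)+M'\sum_{e=(u,v)}\big[(x_u-x_{e_1})+(x_{e_2}-x_{e_3})+(x_v-x_{e_3})\big]=\sigma_0+\sum_v\sigma_vx_v .$$

Suppose $x$ is integer, isotonic on $\mathcal P$, and has $\|x\|_\infty\le L$. Every difference in the sum is nonnegative. If one is positive, then $\hat\Gamma(x)\ge1$. Otherwise $x_u=x_{e_1}\le x_{e_2}=x_v$ for every edge, so $x$ is isotonic on $H$ and $\hat\Gamma(x)=\Gamma(x)$. Conversely, every isotonic vector on $H$ extends to the core with all these differences zero.

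Choose an integer $Q=2^{O(b)}$ exceeding $n_0$, $L$, all $|\sigma_v|$, and the maximum of $|\hat\Gamma|$ over $\|x\|_\infty\le L$. Give the core the observations from Lemma 3.5. Note that $c\ge\tau Q$.

Finally, add a chain of $n_0$ *anchors* below all of $\mathcal P$, with observation $-L$. Add another such chain above $\mathcal P$, with observation $L$. In $\mathbb Z^4$ these are distant points on the diagonal. The resulting order has $3n_0$ elements and $O(n_0)$ generating relations.

We claim that it suffices to consider integer $x$ with $\|x\|_\infty\le L$. Given any isotonic $x$, let $t,t'\ge0$ be the largest amounts by which its values on $\mathcal P$ exceed $L$ and fall below $-L$. The anchors cost at least $n_0(t^p+t'^p)$. Clamp the values on $\mathcal P$ to $[-L,L]$, and move the anchors to their observations. Since $|\cdot|^p$ is subadditive, the cost on $\mathcal P$ grows by at most $n_0\max(t,t')^p$. Hence the total cost does not grow. All observations are integers, so Lemma 2.2 now gives the claim.

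Let
$$T_0=\sum_{v\in\text{core}}|y_v|^p-\tau\sigma_0+(N+2)\big(2KR^p+(K-1)c\big).$$
By Lemmas 3.4 and 3.5, every such $x$ satisfies
$$\mathrm{cost}_p(x)\ \ge\ T_0+c\cdot\#\{u\text{ listed}:x_u\notin A_u\}+\tau\hat\Gamma(x)-\tau/10 .$$

Suppose $C$ is unsatisfiable. If $x$ violates a list, then $c+\tau\hat\Gamma(x)\ge\tau Q+\tau(1-Q)=\tau$. If it obeys the lists, then $\hat\Gamma(x)\ge1$ by Lemma 3.2 and the discussion of $\hat\Gamma$ above. Thus $\mathrm{OPT}\ge T_0+0.9\tau$.

Suppose $C$ is satisfiable. Extend the vector from Lemma 3.2 to the core with $\hat\Gamma=0$, and to the steps using Lemma 3.4. Place the anchors at their observations. This gives $\mathrm{OPT}\le T_0+0.1\tau$.

Rescaling the observations into $[0,1]$ multiplies all costs by a common factor of at least $2^{-O(b)}$. The remaining gap is at least $2^{-O(b)}$, so we can compute suitable $T$ and $\delta$ with $O(b)$ bits. $\square$

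## A Proofs for the Approximation Algorithms

### A.1 Rounding and Requests

**Proof of Lemma 2.2.** Draw a single $\theta$ uniformly from $[0,1)$. For consecutive $\lambda<\lambda'$ in $\Lambda$, round $x_v\in[\lambda,\lambda')$ to $\lambda'$ if $x_v-\lambda>\theta(\lambda'-\lambda)$, and to $\lambda$ otherwise. This map is nondecreasing, so the result $x'$ is isotonic. Also $\mathbb E x'_v=x_v$, so by concavity the expected cost does not increase. $\square$

**Proof of Lemma 2.3.** Let $B$ be the minimum of $\max_vf_v(x_v)$ over isotonic $x$. Then $B\le\mathrm{OPT}\le nB$.

To test whether $B\le t$, find each interval $\{f_v\le t\}$ by binary search. Then propagate the left endpoints in topological order and compare them with the right endpoints. This takes time $O(m+n\log k)$, and produces a witness if the answer is yes.

The candidates $f_v(\lambda)$ for $B$ form $2n$ sorted lists. Test the median of the middle elements of the remaining sublists, weighted by their lengths. Each test eliminates at least a quarter of the remaining candidates, so $O(\log(nk))$ tests find $B$. If $B=0$, we are done.

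Otherwise put $t_{-1}=0$ and $t_s=(\epsilon B/n)(1+\epsilon)^s$ for $0\le s\le J$, where $J$ is least with $t_J>2nB$. For each $v$ and $0\le s\le J$, write $\{f_v<t_s\}=[a,b]$. Create the requests $x_v\ge a$ and $x_v\le b$, each of weight $t_s-t_{s-1}$. The weight that $x$ violates at $v$ is then
$$\tilde f_v(x_v)=\max\{t_s:\ -1\le s\le J,\ t_s\le f_v(x_v)\}.$$

The requests violated by an isotonic $x$ form a cover. Conversely, step 4 of Algorithm 1, which takes one topological pass, satisfies every request outside a given cover. So $C^*$ is the minimum of $\sum_v\tilde f_v(x_v)$ over isotonic $x$, and $C^*\le\mathrm{OPT}$.

Every isotonic $x$ has $f_v(x_v)\ge B\ge t_0$ for some $v$, so $C^*\ge t_0$. The total weight is $2nt_J\le8n^2B\le(8n^3/\epsilon)C^*$.

Now suppose $\sum_v\tilde f_v(x_v)\le(1+\epsilon)C^*$. This is less than $t_J$, so $f_v(x_v)\le(1+\epsilon)\tilde f_v(x_v)+t_0$ for all $v$. The cost of $x$ is therefore at most $(1+\epsilon)^2\mathrm{OPT}+\epsilon B\le(1+4\epsilon)\mathrm{OPT}$. $\square$

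### A.2 Maximal Packings

We use dynamic trees [15]. They maintain a rooted forest under linking, cutting and root queries in $O(\log n)$ amortized time per operation.

> **Algorithm 2: MaximalPacking$(U,\Lambda)$.** Acts on the requests with vertex in $U$ and label in the interval $\Lambda$. The first call is on $(V,[k])$, with $\phi=0$.
> 1. If $U=\emptyset$ or $|\Lambda|=1$, return. Otherwise split $\Lambda$ into a lower half $\Lambda^-$ and an upper half $\Lambda^+$.
> 2. Call the lower requests with label in $\Lambda^+$ *sources*, and the upper requests with label in $\Lambda^-$ *sinks*. Set $Z=\emptyset$, and make every vertex of $U$ a singleton tree.
> 3. While some unsaturated source $i$ has $u_i\notin Z$, let $v$ be the root of the tree containing $u_i$, and do the first applicable action:
>    - If $v$ holds an unsaturated sink $j$, increase $\phi_{ij}$ until $i$ or $j$ is saturated.
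>    - If $v$ has an unscanned edge $(v,v')$ in $G[U]$, scan it. If $v'\notin Z$, make $v'$ the parent of $v$.
>    - Add $v$ to $Z$ and cut off its children.
> 4. Recurse on $(Z,\Lambda^+)$ and $(U\setminus Z,\Lambda^-)$.

**Proof of Lemma 2.4.** Parent pointers follow edges of $G$. Hence they form no cycle, and every pair whose amount we increase is a conflicting pair.

A scanned edge is either a current parent pointer or ends in $Z$. So after step 3, no edge of $G[U]$ leaves $Z$. Moreover, $Z$ holds every unsaturated source and no unsaturated sink.

We show by induction that a call leaves no two of its requests $i,j$ unsaturated if $a_i>b_j$ and $G[U]$ contains a path from $u_i$ to $v_j$. The base cases are trivial. Suppose such a pair remains.

- If $a_i\in\Lambda^+$, then $u_i\in Z$, so the whole path lies in $Z$. Thus $j$ is not a sink, and $b_j\in\Lambda^+$. This contradicts the hypothesis for $(Z,\Lambda^+)$.
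- If $a_i\in\Lambda^-$, then $j$ is a sink. Thus $v_j\notin Z$, and the whole path avoids $Z$. This contradicts the hypothesis for $(U\setminus Z,\Lambda^-)$.

Applied to the first call, this proves maximality.

Each iteration of step 3 saturates a request, scans an edge, or adds a vertex to $Z$. There are no more cuts than links. The calls at one depth use disjoint vertices and requests, and there are $O(\log 2k)$ depths. This gives the running time. Each increase saturates a request, so at most $r$ amounts are nonzero. $\square$

### A.3 The Auction

Let $D=\lceil2/\epsilon\rceil$. We maintain a packing $\phi$ whose capacities are the weights, starting from zero. Its total amount $|\phi|$ is at most $C^*$, because every conflicting pair meets an optimal cover. Let $e_i$ be the unused capacity of lower request $i$.

Each upper request $j$ has a *price* $q_j$, initially $0$, and a *stock* $o_j$, initially $c_j$. *Selling* an amount $t\le o_j$ of $j$ to $i$ consists of three steps.

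1. If $q_j\ge1$, remove an amount $t$ of the load on $j$ that is marked old.
2. Add $t$ to $\phi_{ij}$, unmarked, and subtract $t$ from $o_j$.
3. If $o_j=0$, increase $q_j$ by one, mark all load on $j$ old, and reset $o_j=c_j$.

While $q_j=0$, the stock is the unused capacity of $j$. Once $q_j\ge1$, the request stays saturated and its stock equals its old load. So step 1 is always possible.

> **Algorithm 3: Auction.** Repeat the following for $\lceil2D\ln\Omega\rceil+4D^2+1$ rounds, and return the lightest set recorded.
> 1. For each lower request $i$, compute $\pi_i=\min(\{D\}\cup\{q_j:j\text{ conflicts with }i\})$.
> 2. Record the lightest of the sets $C_\ell=\{i:\pi_i<\ell\}\cup\{j:q_j\ge\ell\}$, for $1\le\ell\le D$.
> 3. For each $0\le\ell<D$, compute a separate maximal packing between $\{i:\pi_i=\ell\}$ and $\{j:q_j=\ell\}$, with capacities $e_i$ and $o_j$.
> 4. Sell all the amounts found in step 3.

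**Proof of Lemma 2.5.** Each $C_\ell$ is a cover, since $q_j\ge\pi_i$ for conflicting pairs. Prices never decrease, so neither does any $\pi_i$. An amount sold at price $\ell=\pi_i$ is removed before the price reaches $\ell+2$. Hence $\phi_{ij}>0$ implies $q_j\le\pi_i+1$.

At the start of a round, let $A=\sum_{i:\pi_i<D}e_i$. Upper requests with positive price are saturated, so
$$\begin{aligned}\sum_{\ell=1}^Dc(C_\ell)&=\sum_ic_i(D-\pi_i)+\sum_jc_jq_j\\&=\sum_{i,j}\phi_{ij}(D-\pi_i+q_j)+\sum_ie_i(D-\pi_i)\ \le\ (D+1)C^*+DA.\end{aligned}$$
It therefore suffices to show that $A\le C^*/D$ in some round.

Let $Y$ be the total amount sold so far. Sales occur only at prices below $D$, so each upper request has sold at most $D$ times its current load. Thus $Y\le DC^*$. Define
$$\Phi=\sum_ic_i(D-\pi_i)+(DC^*-Y).$$
Since $\sum_{i:\pi_i<D}c_i\le|\phi|+A$, we have $0\le\Phi\le2DC^*+DA$.

Consider a lower request with $\pi_i<D$. If it is saturated in step 3, it adds $e_i$ to $Y$. Otherwise, by maximality, every conflicting request of price $\pi_i$ sells out. Then $\pi_i$ increases, which lowers $\Phi$ by at least $c_i\ge e_i$. So each round lowers $\Phi$ by at least $A$.

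Initially $\Phi\le2D\Omega C^*$. While $\Phi\ge4DC^*$, we have $A\ge\Phi/(2D)$. Hence $\Phi<4DC^*$ after $\lceil2D\ln\Omega\rceil$ rounds. At most $4D^2$ later rounds can have $A>C^*/D$. This proves correctness.

For step 1, one reverse topological pass for each $\ell$ computes $\min\{b_j:q_j\le\ell,\ v\preceq v_j\}$ at every vertex $v$. After bucketing the requests by price, these passes take total time $O(Dm+r)$. A binary search over $\ell$ then gives each $\pi_i$. Step 2 takes time $O(r+D)$.

The $D$ calls in step 3 use disjoint requests, so together they take time $O((Dm+r)\log^2(nk))$. For step 4, store each load as a list of sold pieces. A round creates at most $r$ pieces, and each removal deletes whole pieces and shortens at most one. So step 4 takes amortized time $O(r)$. $\square$

### A.4 A Better Dependence on $\epsilon$

We use the cut reduction of [7, 8] in the following form. Suppose each $x_v$ must lie in a set $\Lambda_v$ of at most $k$ values, each with an integer cost. Create a node for every statement "$x_v\ge\lambda$" with $\lambda\in\Lambda_v$. Consistency and isotonicity are then $O(km)$ implications between statements, so the best isotonic $x$ is given by a minimum cut with $O(km)$ edges. With polynomially bounded integer capacities, [2] computes such a cut in almost-linear time with high probability.

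**Proof of Theorem 2.6.** Suppose $y\in\{0,\dots,U\}^V$ with $U\ge1$. Theorem 1.1 gives an isotonic $z\in\{0,\dots,U\}^V$ with $\mathrm{cost}_p(z)\le2\,\mathrm{OPT}$. We may assume this cost is positive. Put $F=\lceil2(3/\epsilon)^{1/p}\rceil$ and
$$\Lambda_v=\bigcup_{0\le s\le\lceil\log_2U\rceil}\{\lambda\in2^s\mathbb Z:\ |\lambda-z_v|\le F2^s\}.$$
Let $x\in\{0,\dots,U\}^V$ be optimal. Obtain $x'_v$ by moving $x_v$ towards $z_v$ until it first meets $\Lambda_v$.

We check that $x'$ is isotonic. Let $u\preceq v$.

- Suppose $x_u\ge z_u$ and $x_v\ge z_v$. If $x'_u\le z_v$, then $x'_u\le x'_v$. Otherwise $z_u\le z_v<x'_u\le x_v$, so $x'_u\in\Lambda_v$ and again $x'_u\le x'_v$.
- The case $x_u\le z_u$ and $x_v\le z_v$ is symmetric.
- If $x_u\ge z_u$ and $x_v\le z_v$, then $x'_u\le x_u\le x_v\le x'_v$.
- If $x_u\le z_u$ and $x_v\ge z_v$, then $x'_u\le z_u\le z_v\le x'_v$.

Let $s\ge0$ be least with $|x_v-z_v|\le F2^s$. If $s=0$, then $x'_v=x_v$. Otherwise $|x'_v-x_v|\le2^s\le2|x_v-z_v|/F$. By subadditivity,
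$$\mathrm{cost}_p(x')\le\mathrm{OPT}+(2/F)^p\big(\mathrm{OPT}+\mathrm{cost}_p(z)\big)\le(1+\epsilon)\mathrm{OPT}.$$

Delete the labels that cost more than $2\,\mathrm{cost}_p(z)$. The vector $x'$ uses none of them. Round the remaining costs down to multiples of $\epsilon\,\mathrm{cost}_p(z)/n$. One minimum cut with $O(mF\log n)$ edges now gives a solution of cost at most $(1+3\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. $\square$

## B Proofs for the Lower Bounds

### B.1 Encoding a Circuit

**Proof of Lemma 3.2.** Identify $a\in\{0,1\}^{N/2}$ with an integer in $\{0,\dots,K-1\}$. Build the circuit $C'(a)=\bigvee_{a'}C(a,a')$ from $K$ copies of $C$. We allow a gate to compute any binary Boolean function, including a constant. Then $C'$ has $\Theta(KS)$ gates and depth $\Delta'=\Delta+O(N)$.

The DAG $H$ has the following vertices and edges.

- Each wire $g$ (an input or a gate) has vertices $z_{g,0}$ and $z_{g,1}$.
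- Each gate $g$, fed by wires $g'$ and $g''$, has four vertices $q_{g,s,t}$ for $s,t\in\{0,1\}$. There are edges from $q_{g,s,t}$ to $z_{g',s}$, $z_{g'',t}$ and $z_{g,g(s,t)}$.
- A vertex $\mathrm{lo}$ has an edge to every other vertex. A vertex $\mathrm{hi}$ has an edge from every other vertex.

As $a$ ranges over $\{0,\dots,K-1\}$, the list of $\mathrm{lo}$ consists of the values $2a$, and the list of $\mathrm{hi}$ of the values $2a+1$. For the $i$th input, the list of $z_{i,t}$ consists of the values $2a+[a_i=t]$. This gives $N+2$ lists.

Write $\bar v=x_v-x_{\mathrm{lo}}$. For each gate $g$, put
$$\mu_g=1-2\sum_{s,t}\bar q_{g,s,t}+\bar z_{g,0}+\bar z_{g,1},\qquad W_g=1+8\sum_{h\text{ fed by }g}W_h .$$
Let $W=\sum_gW_g$. This is the sum of $8^\ell$ over all paths of gates, where $\ell$ is the length of the path. At most $2^\ell$ paths of length $\ell$ end at any gate, so $W=O(KS\cdot16^{\Delta'})=2^{O(b)}$. Define
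$$\Gamma(x)=(16W+1)(x_{\mathrm{hi}}-x_{\mathrm{lo}}-1)+\sum_gW_g\mu_g+\bar z_{\mathrm{out},0},$$
where $\mathrm{out}$ is the output gate.

Let $x$ be integer and isotonic, and suppose it obeys the lists. Then $d=x_{\mathrm{hi}}-x_{\mathrm{lo}}\ge1$ by parity. If $d\ge2$, then $\mu_g\ge-8d\ge-16(d-1)$ for every gate, so $\Gamma(x)\ge1$.

Suppose $d=1$ and $x_{\mathrm{lo}}=2a$. Every $\bar v$ is now a bit, and the lists force $\bar z_{i,t}=[a_i=t]$. Call a gate *correct* if its $\bar q$ bits indicate its pair of input values in $C'(a)$, and its $\bar z$ bits indicate its output value. A correct gate has $\mu_g=0$, and every gate has $\mu_g\ge-7$.

Consider an incorrect gate that is fed by no incorrect gate. The edges force all its $\bar q$ bits to be zero, except possibly the one for its true pair of inputs. If that bit is $0$, then $\mu_g\ge1$. If it is $1$, the bit of the true output is $1$. Since the gate is incorrect, the other output bit is also $1$, and $\mu_g=1$.

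Let $X$ be the set of incorrect gates. We obtain
$$\sum_gW_g\mu_g\ \ge\ \sum_{g\in X}W_g-8\sum_{h\text{ fed by a gate of }X}W_h\ \ge\ |X| .$$
So $\Gamma(x)\ge1$ if $X\ne\emptyset$, and $\Gamma(x)=1-C'(a)$ if $X=\emptyset$. For every $a$, the vector in which all gates are correct is isotonic and obeys the lists. Both claims follow. $\square$

### B.2 Embedding in Four Dimensions

**Proof of Lemma 3.3.** The map $[s,s']\times[t,t']\mapsto(-s,s',-t,t')$ turns inclusion of possibly degenerate rectangles into the coordinate-wise order. So it suffices to represent $\mathcal P$ by rectangles.

Give the vertices $u$ of $H$ distinct heights $h_u$, spaced $K+2$ apart. Give the edges of $H$ and the down-steps distinct columns $\xi\in\{3,6,9,\dots\}$. Let $X$ exceed the last column by $2$.

- The vertex $u$ is the segment $[0,X]\times\{h_u\}$.
- For an edge $e=(u,v)$ in column $\xi$, the elements $e_1$ and $e_3$ are the points $(\xi,h_u)$ and $(\xi,h_v)$. The element $e_2$ is the segment joining them.
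- For a down-step on $u$ in column $\xi$, take $\gamma=(\xi,h_u)$, $\beta=[\xi,\xi+1]\times\{h_u\}$ and $\alpha=[\xi,\xi+1]\times[h_u-1,h_u]$.
- For the $t$th up-step on $u$, where $1\le t\le K$, let $I_t=[h_u,h_u+K+1-t]$. Take $\beta=[-2t,X]\times I_t$ and $\gamma=[-2t-1,X]\times I_t$. The element $\alpha$ is the upper left corner of $\beta$.

All generating relations hold. We check that every inclusion follows from them.

Rectangles belonging to different columns are disjoint. Apart from the segments $e_2$, rectangles belonging to different heights are disjoint too. A segment $e_2$ is too tall to lie in another rectangle, and it contains only $e_1$ and $e_3$.

The $\alpha$ of a down-step extends below $h_u$, so it lies in no other rectangle. It contains only its own $\beta$ and $\gamma$.

The $\alpha$ of the $t$th up-step has negative first coordinate, so it can only lie in rectangles of up-steps on $u$. It lies in those of the $t'$th only if $t'\ge t$ and $t'\le t$. Hence no element of an up-step lies in a rectangle outside that step.

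The remaining inclusions pass through a segment $[0,X]\times\{h_u\}$ and follow by transitivity. $\square$

### B.3 Steps and Linear Losses

**Proof of Lemma 3.4.** Consider the up-step, and write $x_\beta=a+t$. Since $x_\alpha\le x_\beta\le x_\gamma$, its cost is at least
$$g(t)=(R-t)_+^p+|t|^p+(t-R+1)_+^p .$$
For $t\le0$, we have $g(t)\ge R^p$. On $[1,R-1]$, the function $g$ is concave and equals $R^p+c$ at both ends. For $t\ge R$, we have $g(t)\ge R^p+1\ge R^p+c$. Since $x_u>a$ forces $t\ge1$, the up-step costs at least $R^p+c\,[x_u>a]$.

If $x_u\le a$, the values $(a,a,a+R-1)$ attain this bound. If $a<x_u\le2K-1$, giving all three elements the value $a+R-1$ attains it. The down-step is the mirror image and contributes $R^p+c\,[x_u<a]$. $\square$

**Proof of Lemma 3.5.** Let $Y=Q^\kappa$ for a large integer $\kappa=\kappa(p)$, and let $\tau=pY^{p-1}$.

If $\sigma_v\ne0$, put $Y_v=Y|\sigma_v|^{-1/(1-p)}$, so that $pY_v^{p-1}=\tau|\sigma_v|$. Choose an integer $y_v$ within $1$ of $-\mathrm{sign}(\sigma_v)Y_v$. For $|t|\le Q$, the derivative of $|t-y_v|^p$ is $\tau\sigma_v(1+\zeta)^{p-1}$, for some $\zeta$ with $|\zeta|\le(Q+1)/Y_v\le1/2$. Since $|(1+\zeta)^{p-1}-1|\le2|\zeta|$, the error at $v$ is at most $4\tau Q^{3+1/(1-p)}/Y$.

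If $\sigma_v=0$, take $y_v=Y^2$. The derivative has absolute value at most $2\tau Y^{p-1}$, so the error at $v$ is at most $2\tau QY^{p-1}$.

For large enough $\kappa$, both errors are at most $\tau/(10Q)$, and $\tau\le(2-2^p)/Q$. $\square$

### B.4 General Non-convex Losses

**Proof of Theorem 1.3.** Since $\rho$ is regular and not convex, there is a rational $r>0$ at which either $\rho''<0$ or $\rho'$ jumps down. In both cases, the even function $\psi(t)=\rho(r+t)+\rho(r-t)$ satisfies $\psi'(t)\le-\kappa't$ for a constant $\kappa'>0$ and all small $t>0$. There is also a rational $r'>0$ near which $\rho$ is $C^2$ and $\rho'>0$.

Take $H$, the lists and $\Gamma=\sigma_0+\sum_v\sigma_vx_v$ from Lemma 3.2, and let $R=2K$. We choose small parameters $h$ and $\nu<1/4$, and then a large weight $W$, all with $O(b)$ bits. Write $x=h\xi$. For now, we allow each vertex to be confined to an interval.

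*Linear losses.* Confine $\xi_v$ to $[0,2K-1]$ for each vertex of $H$. If $\sigma_v\ne0$, give $v$ weight $|\sigma_v|$ and observation $-\mathrm{sign}(\sigma_v)r'$. Otherwise give it weight $h$ and observation $r'$. Let $\tau=h\rho'(r')$. By Taylor's theorem, these vertices together cost a constant plus $\tau\Gamma(\xi)$, with error $O(h^2K^2\sum_v(1+|\sigma_v|))$. For small $h$, the error is at most $\tau/10$.

*Steps.* For each listed $u$ and each $a\in A_u$, add vertices $\alpha\prec\beta$ with $u\prec\beta$. Confine $\xi_\alpha$ and $\xi_\beta$ to $[a,a+R-\nu]$. With $z=h(a+R/2)$, give them weight $W$ and observations $z+r$ and $z-r$ respectively.

By monotonicity of $\rho$, it is optimal to take $x_\alpha=x_\beta$. The pair then costs $W\psi(x_\beta-z)$, which decreases in $|x_\beta-z|$. Put
$$c_0=W\psi(hR/2),\qquad c=W\psi\big(h(R/2-\nu)\big)-c_0\ \ge\ W\kappa'h^2\nu/2.$$
The least cost of the pair is $c_0$ if $\xi_u\le a$, and $c_0+c$ if $\xi_u\ge a+\nu$. Otherwise it lies between these two values.

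Add the mirror image of this pair about $a$ as well. The least total cost of the pairs attached to $u$ is then at least $2Kc_0+(K-1)c$, with equality if $\xi_u\in A_u$. It is larger by $c$ if $\xi_u$ is at distance at least $\nu$ from $A_u$. Choose $W$ so that $c\ge\tau(1+\max|\Gamma|)$, where the maximum is over the permitted intervals.

*The gap.* Let $T_0$ be the sum of the constant terms above. If $C$ is satisfiable, the optimum is at most $T_0+0.1\tau$.

Suppose $C$ is unsatisfiable. If some listed vertex is at distance at least $\nu$ from its list, the cost is at least $T_0+0.9\tau$. Otherwise, round $\xi$ on $H$ to $\xi'=\lfloor\xi+\theta\rfloor$, with one $\theta$ uniform in $(\nu,1-\nu)$. The vector $\xi'$ is integer, isotonic and obeys the lists, so $\Gamma(\xi')\ge1$. Also $|\mathbb E\xi'_v-\xi_v|\le2\nu$. For small $\nu$, this gives $\Gamma(\xi)\ge1-2\nu\sum_v|\sigma_v|\ge0.9$. So the cost is at least $T_0+0.8\tau$.

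*Removing the intervals.* Replace each constraint $l_v\le x_v\le l'_v$ by a new in-neighbor with observation $l_v$ and a new out-neighbor with observation $l'_v$. Give both a weight $W^*$. This does not increase the optimum.

The constraints are jointly feasible: put the vertices of $H$ at $0$, and every other vertex at the left end of its interval. So the optimum is $O(W')$, where $W'$ is the total weight before this replacement. Given a small $\zeta>0$, choose $W^*$ so that $W^*\zeta^\kappa$ exceeds this bound. Any solution within the bound keeps every new vertex within $\zeta$ of its observation.

Now clamp each original $x_v$ to the interval
$$\Big[\max_{u\preceq v}l_u,\ \min_{u\succeq v}l'_u\Big].$$
This preserves isotonicity, restores the constraints, and moves each value by at most $\zeta$. By Hölder continuity, the cost grows by at most $\tau/10$ for a suitable $\zeta=2^{-O(b)}$.

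The final instance has $O(KS)$ vertices and edges, its numbers have $O(b)$ bits, and the two cases are separated by at least $0.6\tau=2^{-O(b)}$. We can compute $T_0$ and $\tau$ to sufficient precision in time $KS\,b^{O(1)}$, using a finite difference for $\rho'(r')$. The conclusion follows as for Theorem 1.2. $\square$
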